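# AN EIGENVALUE FORMULA FOR CONVERGENCE RATES, UP TO LOGARITHMS, IN MIXTURE AND EMPIRICAL BAYES ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $(X_i,\theta_i)$ be i.i.d., where $\theta_i$ has an unknown prior on $\Theta$ and $X_i$ has a known density $f_{\theta_i}$. Let $\Lambda_j$ be the supremum, over all choices of $j$ members $f_1,\dots,f_j$ of the family, of the least eigenvalue of the matrix with entries $\int f_uf_v/(f_1+\dots+f_j)$. Put $r_n=\sup_{j\ge2}\min(\Lambda_j,j/n)$.

We show that for every family the minimax squared Hellinger risk for the marginal density lies between $c\,r_n$ and $C(r_n+n^{-1})\log n\,\log(2nM_n)$. Here $M_n$ is the number of Hellinger balls of radius $n^{-1/2}$ needed to cover the family, and $c,C$ are absolute constants. No smoothness, common support or bound on likelihood ratios is assumed.

Up to powers of $\log n$, $r_n$ is also the minimax empirical Bayes regret for a bounded function of $\theta$, provided that $M_n$ grows polynomially, the family satisfies an identity like that of Fox for $U(0,\theta)$, and one member dominates a sufficiently rich subfamily separated from it. For $\theta\in[1/2,1]^d$ observed with independent multiplicative $\mathrm{Beta}(1,\alpha)$ errors, $\alpha\ge1$, the resulting exponent is $2\alpha/(2\alpha+1)$ when $d\le2$ and $\alpha d/(\alpha d+d-1)$ when $d\ge3$.

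*AMS subject classifications.* Primary 62C12; secondary 62C20, 62G07.

*Key words and phrases.* Empirical Bayes estimation, mixture models, minimax rates, Hellinger distance, nonexponential family.

**1. Introduction.** A basic question in the empirical Bayes (EB) theory of Robbins (1955, 1964) is how fast the Bayes risk can be approached when the prior is arbitrary. Answers have mostly come one family at a time. For normal and Poisson observations see Jiang and Zhang (2009), Polyanskiy and Wu (2021) and Chen and Wu (2026). Outside exponential families, Fox (1978) treated $U(0,\theta)$, and Pensky (1997) gave upper and lower bounds for location families. Nogami (1988) obtained the rate $n^{-1/2}$ for $U(0,\theta)$ without differentiability assumptions. The matching lower bound in that paper concerns one estimator, so it does not identify the best rate. More generally, one would like to know what feature of the family determines the rate.

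In this paper we answer that question, up to logarithms, for the marginal density in any family with polynomial covering numbers. The rate is the number $r_n$ of the abstract (Theorems 1 and 3). Thus the whole mixture problem is hardly more difficult than a subproblem with finitely many *known* components and nearly equal weights. Under conditions (A)–(C) of Section 2, we show that $r_n$ is also the rate for EB estimation (Theorem 4). Section 5 verifies these conditions for a class of infinitely divisible errors in $\mathbb R^d$, and computes $r_n$ for a multivariate family that extends $U(0,\theta)$. We do not determine the exact logarithmic factors, and our estimator is not claimed to be computationally efficient.

Minimax rates for density estimation are classically expressed through the entropy of the class of densities [Birgé (1983), Yang and Barron (1999)]. For mixtures this entropy is the unknown. In a fixed Hilbert norm there is a well-developed entropy theory for convex hulls [Carl, Kyrezi and Pajor (1999)], but it does not transfer to the Hellinger distance when supports vary. Compton et al. (2026) allow arbitrary components and find optimal bounds in terms of their number. Han et al. (2026) give local Hellinger guarantees for maximum likelihood in mixture models. Our bounds are two-sided for each given family.

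The matrix we use is the channel overlap matrix of Han and Niles-Weed (2024) and Liang and Han (2025), who studied permutation mixtures. The associated conditional expectation operator underlies the lower bounds of Polyanskiy and Wu (2021). That an entropy penalty produces sparse weights is also known [Brand (1999)]. Our main step, Lemma 3.2, is that the second-order condition for such a penalty bounds the number of atoms in terms of $\Lambda_j$.

**2. The empirical Bayes problems.** Let $f_\theta(x)$, $\theta\in\Theta$, be jointly measurable probability densities with respect to a $\sigma$-finite measure $dx$. Let $\tau:\Theta\to[0,1]$ be the measurable function to be estimated. For a prior $G$, the marginal density and the Bayes estimator are
$$k_G(x)=\int f_\theta(x)\,dG(\theta),\qquad \phi_G(x)=\int\tau(\theta)f_\theta(x)\,dG(\theta)\Big/k_G(x),$$
with $0/0=0$. An EB rule $t_n(X_1,\dots,X_n;X_{n+1})$ estimates $\tau(\theta_{n+1})$. Under squared error loss, its risk $R_n$ exceeds the Bayes risk $R$ by the regret
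$$R_n-R=\mathbf E\int\bigl(t_n(X_1,\dots,X_n;x)-\phi_G(x)\bigr)^2k_G(x)\,dx. \tag{2.1}$$

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This is jointly convex, and it is at most $\|p-q\|_1$ and at most the Kullback–Leibler divergence $\mathrm{KL}(p\|q)$. For measurable $\Theta_0\subset\Theta$ define
$$\mathcal R_n(\Theta_0)=\inf_{t_n}\sup_G\,(R_n-R),\qquad \mathcal H_n(\Theta_0)=\inf_{\hat k}\sup_G\,\mathbf E\,h^2(\hat k,k_G).$$
Here $G$ ranges over all priors on $\Theta_0$, and $\hat k$ over all nonnegative, possibly randomized, estimates based on $X_1,\dots,X_n$.

For points $\theta^1,\dots,\theta^j$, with densities $f_1,\dots,f_j$, let
$$\lambda(\theta^1,\dots,\theta^j)=\min_{|a|=1}\int\frac{(a_1f_1+\dots+a_jf_j)^2}{f_1+\dots+f_j}\,dx. \tag{2.2}$$
Put
$$\Lambda_j(\Theta_0)=\sup_{\theta^1,\dots,\theta^j\in\Theta_0}\lambda(\theta^1,\dots,\theta^j),\qquad r_n(\Theta_0)=\sup_{j\ge2}\,\min\{\Lambda_j(\Theta_0),\,j/n\}. \tag{2.3}$$
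Deleting a point restricts $a$ and lowers the denominator in (2.2), so it cannot decrease $\lambda$. Hence $1=\Lambda_1\ge\Lambda_2\ge\cdots$.

Let $\mathcal N\subset\Theta$ be a smallest set such that every $f_\theta$ is within $h^2\le1/n$ of some $f_{\theta'}$, $\theta'\in\mathcal N$. Let $M_n$ be its size and $L_n=\log(2nM_n)$. The upper bounds assume $M_n<\infty$. Throughout $n\ge3$, and $c,C$ are positive constants, absolute unless otherwise stated.

The results on $\mathcal H_n$ need no further assumptions. Those on $\mathcal R_n$ use the following conditions, in which $b\ge1$ is fixed.

**(A)** There are measurable functions $s(x)$ and $V(\theta,x)\ge0$ and a signed kernel $S(x,dy)$ such that, for each $\theta$, almost everywhere,
$$\tau(\theta)f_\theta=sf_\theta+Sf_\theta,\qquad |s|f_\theta+|S|f_\theta\le V(\theta,\cdot)f_\theta .$$
Moreover $\int e^{V(\theta,x)/b}f_\theta(x)\,dx\le2$, and $\int|S|g\le b\int g$ for all $g\ge0$. Here $Sg(x)=\int g(y)S(x,dy)$ and $|S|$ is the total variation kernel.

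**(B)** There are $\theta^*\in\Theta$ and $\Theta_0\subset\Theta$ such that $f_\theta\le bf_{\theta^*}$ for all $\theta\in\Theta_0$. Either $\tau\le\tau(\theta^*)-1/b$ throughout $\Theta_0$, or $\tau\ge\tau(\theta^*)+1/b$ throughout $\Theta_0$.

**(C)** The set $\Theta_0$ in (B) contains two distinct densities, and for some integer $J$ we have $\Lambda_{Jj}(\Theta)\le\Lambda_j(\Theta_0)$ for all $j$.

Condition (A) generalizes the identity $\theta f_\theta(x)=xf_\theta(x)+\int_x^\infty f_\theta$ for $U(0,\theta)$, on which the estimators of Fox and Nogami rest. The inequality in (C) holds if $\Theta$ is covered by $J$ translates of $\Theta_0$ in a location family, or by $J$ coordinatewise dilates in a scale family. Indeed, among $Jj$ points some $j$ lie in one copy, and (2.2) is invariant.

**3. Upper bounds for $\mathcal H_n$ and $R_n-R$.** We use the following result on selection by robust tests from Birgé (2006).

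LEMMA 3.1. *Let $\mathcal Q$ be a finite collection of densities, with weights $\pi(q)\ge1$ satisfying $\sum_qe^{-\pi(q)}\le1$. There is an estimator $\hat q\in\mathcal Q$ such that, for $n$ i.i.d. observations from any density $p$,*
$$\mathbf E\,h^2(\hat q,p)\le C\min_{q\in\mathcal Q}\{h^2(q,p)+\pi(q)/n\}.$$

The next lemma supplies the approximating densities.

LEMMA 3.2. *Let $G$ have $M$ atoms, all in $\Theta_0$, and let $2\Lambda_j(\Theta_0)<\gamma\le1$. There is a prior $w=(w_i)$ on the same atoms such that*

(i) *$h^2(k_w,k_G)\le\gamma\log M$;*

(ii) *for each integer $l\ge0$, fewer than $j$ of the $w_i$ lie in $(2^{-l-1},2^{-l}]$.*

PROOF. Let $w$ minimize
$$\mathrm{KL}(k_w\|k_G)+\gamma\sum_iw_i\log(1/w_i)$$
over the simplex. The function is continuous because $k_w/k_G$ is uniformly bounded, so a minimizer exists. The value at $G$ is at most $\gamma\log M$ and both terms are nonnegative. This gives (i).

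Let $\nu$ be a real vector supported where $w_i>0$, and put $k_\nu=\sum\nu_if_i$. Then $k_\nu/k_w$ is bounded, so we may differentiate twice in the direction $\nu$. If $\sum\nu_i=0$, the second derivative at the minimum is nonnegative, that is,
$$\int\frac{k_\nu^2}{k_w}\ge\gamma\sum_i\frac{\nu_i^2}{w_i}. \tag{3.1}$$
Adding $tw$ to such a $\nu$ increases the left side by $t^2$ and the right side by $\gamma t^2\le t^2$. So (3.1) holds without the restriction $\sum\nu_i=0$.

Now let $I=\{i:2^{-l-1}<w_i\le2^{-l}\}$ be nonempty. Since $k_w\ge2^{-l-1}\sum_If_i$, (3.1) gives, for every $\nu$ supported on $I$,
$$\int\frac{k_\nu^2}{\sum_If_i}\ge2^{-l-1}\int\frac{k_\nu^2}{k_w}\ge\frac\gamma2\sum_I\nu_i^2 .$$
Hence $\Lambda_{|I|}(\Theta_0)\ge\gamma/2>\Lambda_j(\Theta_0)$, and therefore $|I|<j$. □

Consider the priors on $\mathcal N$ whose weights are multiples of $1/n$. At most $(nM_n)^N$ of them have exactly $N$ atoms. Giving each of these the weight $\pi=NL_n$ therefore meets the requirement of Lemma 3.1. Let $\hat G$ be the prior selected by that lemma. It does not depend on $\Theta_0$ or on the numbers $\Lambda_j$.

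THEOREM 1. *For every family with $M_n<\infty$, every measurable $\Theta_0\subset\Theta$ and every prior $G$ on $\Theta_0$,*
$$\mathbf E\,h^2(k_{\hat G},k_G)\le C\,L_n\log n\,\{r_n(\Theta_0)+n^{-1}\}. \tag{3.2}$$

PROOF. Write $r=r_n(\Theta_0)$, $j=\lfloor nr\rfloor+2$ and $\gamma=2r+1/n$. We may assume $\gamma\le1$, since $h^2\le2$. Because $j/n>r$, (2.3) forces $\Lambda_j(\Theta_0)\le r<\gamma/2$.

Partition $\Theta_0$ according to the nearest point of $\mathcal N$, and move the mass of each cell to one point of that cell. By convexity, the resulting prior $G_1$ satisfies $h^2(k_{G_1},k_G)\le4/n$. It has at most $M_n$ atoms, all in $\Theta_0$. Apply Lemma 3.2 to $G_1$ to obtain $w$.

By (ii), the weights not exceeding $1/n$ have sum at most $4j/n$, and there are at most $j(1+\log_2n)$ other weights. Discard the former, round the latter down to multiples of $1/n$, and give the missing mass to one atom. This changes the density by at most $Cj\log n/n$ in $L^1$. Finally move each atom to its nearest point of $\mathcal N$, at a cost of $1/n$ in $h^2$.

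The result is a candidate $G'$ with at most $Cj\log n$ atoms. By the triangle inequality,
$$h^2(k_{G'},k_G)\le C(\gamma\log M_n+j\log n/n).$$
Since $j/n\le r+2/n$, Lemma 3.1 gives (3.2). □

To pass to the regret we use a truncation in the spirit of Jiang and Zhang (2009).

LEMMA 3.3. *Under* (A), *any two priors $G,H$ satisfy*
$$\int(\phi_G-\phi_H)^2k_G\le80\,b^2(\log n)^2\,h^2(k_G,k_H)+4/n.$$

PROOF. Put $p=k_G$, $q=k_H$, $g=(\sqrt p-\sqrt q)^2$ and $\Delta=\phi_G-\phi_H$. Let $W(x)$ be the posterior mean of $V(\theta,x)$ under the prior $(G+H)/2$. By (A) and Jensen's inequality, on $\{p+q>0\}$,
$$|s|\le W,\qquad |S|(p+q)\le W(p+q),\qquad\int e^{W/b}(p+q)\le4 .$$
Integrating the identity in (A) gives $Sp=(\phi_G-s)p$ and $Sq=(\phi_H-s)q$. Hence
$$\Delta\,(p+q)=2S(p-q)-(\phi_G+\phi_H-2s)(p-q).$$
We have $(p-q)^2\le2(p+q)g$. The Cauchy–Schwarz inequality gives $\{S(p-q)\}^2\le2W(p+q)\,|S|g$. Therefore
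$$\Delta^2(p+q)\le16\,W\,|S|g+16(1+W)^2g .$$
Integrate this over $\{W\le b\log n\}$, using $\int|S|g\le b\int g$. On the complementary set use $|\Delta|\le1$ and the fact that its $(p+q)$-measure is at most $4/n$. □

Lemma 3.3, Theorem 1 and (2.1) give

THEOREM 2. *Assume* (A) *and $M_n<\infty$. For every measurable $\Theta_0\subset\Theta$ and every prior on $\Theta_0$, the rule $t_n=\phi_{\hat G}(X_{n+1})$ satisfies*
$$R_n-R\le C\,b^2L_n(\log n)^3\{r_n(\Theta_0)+n^{-1}\}.$$

Two consequences are worth noting when (A) holds and $M_n$ grows polynomially. First, the rule adapts to the support of the prior. At a degenerate prior, where Nogami's estimator has regret of order $n^{-1/2}$, its regret is $O(n^{-1}\log^4n)$.

Second, suppose $f_\theta\le F$ for all $\theta$, with $F$ integrable. The matrix in (2.2) then has trace at most $\int F$, so
$$\Lambda_j\le j^{-1}\textstyle\int F,\qquad r_n\le\bigl(n^{-1}\int F\bigr)^{1/2}. \tag{3.3}$$
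Thus the rate $n^{-1/2}$ is attainable, up to logarithms, in all such families.

**4. Lower bounds for $\mathcal H_n$ and $R_n-R$.** The bounds of this section hold for all estimators.

THEOREM 3. *For every family and every measurable $\Theta_0\subset\Theta$,*
$$\mathcal H_n(\Theta_0)\ge c\,r_n(\Theta_0).$$

PROOF. Fix $j\ge2$ and points of $\Theta_0$ with $\lambda(\theta^1,\dots,\theta^j)>0$. Let $A$ be the matrix of the quadratic form in (2.2). Put $m=j-1$ and $\mu=\min\{\lambda(\theta^1,\dots,\theta^j),j/n\}$. It suffices to show that $\mathcal H_n(\Theta_0)\ge c\mu$.

Choose a linear map $T$ from $\mathbb R^m$ onto $\{a\in\mathbb R^j:\sum a_i=0\}$ with $(Tz)'A(Tz)=\mu|z|^2$. Then $|Tz|\le|z|$. If $Z$ is standard normal in $\mathbb R^m$, the covariance of $TZ$ is at most the identity. By Anderson's (1955) inequality, adding an independent centered normal vector cannot increase the probability of a symmetric convex set. Hence
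$$P(\|TZ\|_\infty\le1)\ge(2/3)^j\ge(4/9)^m.$$
Chernoff's bound gives $P(|Z|^2>16m)\le9^{-m}$. So the set
$$\mathcal Z=\{z:\|Tz\|_\infty\le1,\ |z|^2\le16m\}$$
has normal probability at least $3^{-m}$. Bounding the normal density by its maximum shows that a ball of radius $\sqrt m/50$ has probability at most $(\sqrt e/50)^m\le30^{-m}$. Thus $\mathcal Z$ contains at least $10^m$ points at mutual distances at least $\sqrt m/50$.

For each such $z$, give $\theta^i$ the weight $\{1+(Tz)_i/8\}/j$, and call the marginal density $k_z$. With $k_0=j^{-1}\sum f_i$, we have $k_z\le9k_0/8$ and
$$\int\frac{(k_z-k_{z'})^2}{k_0}=\frac{\mu|z-z'|^2}{64j}. \tag{4.1}$$
Distinct points therefore satisfy $h^2(k_z,k_{z'})\ge c\mu$. Taking $z'=0$ in (4.1) gives $n\,\mathrm{KL}(k_z\|k_0)\le m/4$. By Fano's inequality, any procedure misidentifies $z$ with average probability at least
$$1-\frac{m/4+\log2}{m\log10}\ge\frac12 .$$
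Applying this to the $k_z$ nearest to $\hat k$ proves the theorem. □

We next turn any EB rule into a density estimator. The device is to contaminate the sample with known amounts of $f_{\theta^*}$ and observe how the rule responds.

LEMMA 4.1. *Under* (B),
$$\mathcal H_n(\Theta_0)\le C\,b^3\log^2(bn)\,\mathcal R_n(\Theta)+48n^{-2}.$$

PROOF. Replacing $\tau$ by $1-\tau$ if necessary, assume the first alternative in (B). Write $f_*=f_{\theta^*}$. Let $t_n$ have regret at most $D$ for all priors on $\Theta$, and let $G$ be a prior on $\Theta_0$.

For $u\ge0$ put $G_u=(G+u\delta_{\theta^*})/(1+u)$. On $\{f_*>0\}$ define $w=(k_G/f_*)^{1/2}\in[0,\sqrt b]$ and $y_u=\tau(\theta^*)-\phi_{G_u}$. Then $y_0\in[1/b,1]$ wherever $w>0$, and
$$y_u=y_0\,\frac{w^2}{w^2+u},\qquad u>0. \tag{4.2}$$
Define
$$\Psi(w)=\int_0^b\frac{w^2}{w^2+u}\,u^{-1/2}\,du=2w\arctan(\sqrt b/w).$$
On $[0,\sqrt b]$ we have $\Psi(w)\le\pi w$ and $\Psi'(w)\ge\pi/2-1>1/2$.

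Generate independent $X_i^*$ from $f_*$ and independent uniform variables $U_i$. Replacing $X_i$ by $X_i^*$ whenever $U_i<u/(1+u)$ produces an i.i.d. sample from $k_{G_u}$. Let $\hat y_u(x)$ be $\tau(\theta^*)$ minus the value of $t_n$ at this sample and $x$. Truncate $\hat y_0$ to $[1/b,1]$. Since $f_*\le(1+u)k_{G_u}/u$, (2.1) gives
$$\mathbf E\int(\hat y_0-y_0)^2w^2f_*\le D,\qquad \mathbf E\int(\hat y_u-y_u)^2f_*\le\frac{2bD}{u}\quad(0<u\le b). \tag{4.3}$$

Put $\eta=n^{-2}$ and $\hat\Psi=\hat y_0^{-1}\int_\eta^b\hat y_u\,u^{-1/2}du$. By (4.2),
$$|\hat\Psi-\Psi(w)|\le b\int_\eta^b|\hat y_u-y_u|\,u^{-1/2}du+\pi b\,w|\hat y_0-y_0|+2\eta^{1/2}.$$
Let $\hat w$ be the point of $[0,\sqrt b]$ at which $\Psi$ is closest to $\hat\Psi$, and set $\hat k=\hat w^2f_*$. Then $|\hat w-w|\le2|\hat\Psi-\Psi(w)|$ and $h^2(\hat k,k_G)=\int(\hat w-w)^2f_*$. The Cauchy–Schwarz inequality gives
$$\Bigl(\int_\eta^b|\hat y_u-y_u|\,u^{-1/2}du\Bigr)^2\le\log(b/\eta)\int_\eta^b(\hat y_u-y_u)^2du.$$
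Together with (4.3), this yields
$$\mathbf E\,h^2(\hat k,k_G)\le12\{2b^3D\log^2(b/\eta)+\pi^2b^2D+4\eta\}.\qquad\square$$

THEOREM 4. *Assume* (A), (B) *and* (C), *and suppose that $M_n$ grows at most polynomially. Then, with constants depending on the family and on $\tau$, for all large $n$,*
$$c\,r_n(\Theta)(\log n)^{-2}\le\mathcal R_n(\Theta)\le C\,r_n(\Theta)(\log n)^4. \tag{4.4}$$

PROOF. By (C), $\Lambda_2(\Theta_0)>0$, so $r_n(\Theta_0)\ge2/n$ for large $n$. For $i\ge2J$, taking $j=\lfloor i/J\rfloor$ in (C) gives $\min\{\Lambda_i(\Theta),i/n\}\le2Jr_n(\Theta_0)$. For $i<2J$ this minimum is at most $2J/n$. Hence $r_n(\Theta)\le2Jr_n(\Theta_0)$ for large $n$. The upper bound follows from Theorem 2, and the lower bound from Theorem 3 and Lemma 4.1. □

Some dependence on $M_n$ is needed in Theorem 1. Take $\theta\in\{-1,1\}^n$ and $f_\theta(i,e)=(1+e\theta_i/2)/(2n)$ on $\{1,\dots,n\}\times\{-1,1\}$. Then $r_n=O(n^{-1/2})$ by (3.3), whereas $\mathcal H_n\ge c$ by Assouad's lemma.

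Nor can (A) simply be omitted from Theorem 4. For one Bernoulli trial with $\tau(\theta)=\theta$, we have $r_n=O(1/n)$. But the Bayes rule is not determined by $k_G$, so $\mathcal R_n$ does not tend to zero.

**5. Examples.** In both examples $\theta$ is a vector, its joint prior is arbitrary, and the loss is $|t_n-\theta|^2$. The regret is a sum over coordinates, so it suffices to treat $\tau(\theta)=\theta_1$. Constants may now depend on the family.

EXAMPLE 1. Let $X=\theta+\xi$ with $\theta\in[0,1]^d$. Suppose that $\xi-\xi^0$, for a constant $\xi^0$, is the sum of the points of a Poisson process with intensity $\Pi$, where $\int(e^{\varepsilon|y|}-1)\,\Pi(dy)<\infty$ for some $\varepsilon>0$. Suppose also that $\xi$ has a density $f$ with
$$f(x-\theta)\le e^{B|\theta|}f(x)\qquad\text{for all }x\text{ and all }\theta\in[0,\infty)^d. \tag{5.1}$$
This covers independent Laplace coordinates and independent gamma coordinates of shape at least 1. It also covers the sum of either with any independent error satisfying the first assumption. We claim that (4.4) holds.

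Let $Y$ be the sum of $|y_1|$ over the points of the process. It has a finite exponential moment. The Mecke formula [Last and Penrose (2017), Chapter 4] gives, almost everywhere,
$$(x_1-\xi^0_1)f(x)=\int y_1f(x-y)\,\Pi(dy),\qquad\int|y_1|f(x-y)\,\Pi(dy)=f(x)\,E(Y\mid\xi=x).$$
So (A) holds, for large $b$, with
$$s(x)=x_1-\xi^0_1,\qquad Sg(x)=-\int y_1g(x-y)\,\Pi(dy),\qquad V=1+2E(Y\mid\xi=x-\theta).$$
By (5.1), (B) holds with $\theta^*=0$ and $\Theta_0=[1/2,1]^d$. Condition (C) holds with $J=2^d$. Finally, comparing $f_\theta$ and $f_{\theta'}$ with $f_{\theta\wedge\theta'}$ through (5.1) gives $\|f_\theta-f_{\theta'}\|_1\le C|\theta-\theta'|$. Hence $M_n\le Cn^d$.

EXAMPLE 2. Let $\Theta=[1/2,1]^d$ and $\alpha\ge1$. Let the coordinates of $X$ be $\theta_i\xi_i$, where the $\xi_i$ are independent $\mathrm{Beta}(1,\alpha)$ variables. On $(0,1)^d$,
$$f_\theta(x)=\kappa(\theta-x)\prod_i\alpha\theta_i^{-\alpha},\qquad\kappa(y)=\prod_iy_i^{\alpha-1}[y_i>0],$$
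where $[\cdot]$ is an indicator. The case $\alpha=d=1$ is $U(0,\theta)$.

Since
$$(\theta_1-x_1)f_\theta(x)=\alpha\int_{x_1}^1f_\theta(u,x_2,\dots,x_d)\,du,$$
condition (A) holds with $s(x)=x_1$ and $V=1$. Conditions (B) and (C) hold with $\theta^*=(1,\dots,1)$, $\Theta_0=[1/2,3/4]^d$ and $J=2^d$. As before, $M_n\le Cn^d$. It remains to find $\Lambda_j$, for which we need a counting lemma.

LEMMA 5.1. *Let $m_1,\dots,m_d$ be powers of $2$, $N=\prod m_i$ and $K\ge1$. Suppose that $E\subset\prod_i\{1,\dots,m_i\}$ satisfies*
$$\sum_{e'\in E,\ e'\ge e}\ \prod_i(1+e_i'-e_i)^{\alpha-1}\le2K^\alpha\qquad\text{for all }e\in E,$$
*where the order is coordinatewise. Then $|E|\le CK^{1/d}N^{1-1/d}$.*

PROOF. We may assume $K<N$. Let $q$ be the least power of 2 with $\prod_i\min(m_i,q)\ge N/K$. Then $q\ge(N/K)^{1/d}$. Divide the grid into blocks with sides $t_i=m_i/\min(m_i,q)$. By the choice of $q$, their size $t=\prod t_i$ satisfies $2^{-d}K\le t\le K$.

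Call coordinate $i$ active if $m_i\ge q$; at least one coordinate is active. Arrange the blocks in chains, where each step advances by one block in all active coordinates. There are at most $dN/(tq)$ chains.

In a chain that meets $E$, pick $e\in E$ in the first block that does so. This block and the next contain at most $2t$ points. Every $e'$ in a later block has $e'\ge e$ and $1+e_i'-e_i\ge t_i$ for all $i$. So the later blocks contain at most $2K^\alpha/t^{\alpha-1}\le Ct$ points of $E$. Summing over chains gives $|E|\le CN/q$. □

THEOREM 5. *In Example 2, let $\beta=2\alpha$ if $d\le2$ and $\beta=\alpha d/(d-1)$ if $d\ge3$. Then, for $j\ge2$,*
$$c\,j^{-\beta}\le\Lambda_j(\Theta)\le C\,j^{-\beta}(\log j)^{C}. \tag{5.2}$$
*Consequently $\mathcal H_n(\Theta)$ and $\mathcal R_n(\Theta)$ both have order $n^{-\beta/(\beta+1)}$, up to powers of $\log n$.*

PROOF. The last statement follows from (5.2) and Theorems 1, 3 and 4. Replacing $f_\theta$ by $\kappa(\theta-\cdot)$ changes (2.2) by a bounded factor, so we work with $\kappa$.

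*Lower bound $j^{-2\alpha}$.* Holding the other coordinates of $\theta$ fixed reduces the problem to $d=1$. Put $\delta=1/(4j)$ and $\theta^i=1/2+i\delta$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. For a unit vector $a$, set $g(y)=\sum_ia_i\chi((y-\theta^i)/\delta)$.

Let $\psi$ be the left-sided Riemann–Liouville derivative of $g$ of order $\alpha$ [Samko, Kilbas and Marichev (1993)]. It vanishes to the left of $1/2$ and satisfies $\int\psi(x)\kappa(\theta-x)\,dx=\Gamma(\alpha)g(\theta)$. Its Fourier transform has modulus $|\omega|^\alpha|\hat g(\omega)|$. With $p=\lceil\alpha\rceil$, Hölder's inequality gives
$$\|\psi\|_2\le\|g\|_2^{1-\alpha/p}\,\|g^{(p)}\|_2^{\alpha/p}\le C\delta^{1/2-\alpha}.$$
Now $\int_0^1\psi\sum_ia_i\kappa(\theta^i-\cdot)=\Gamma(\alpha)$. So the numerator in (2.2) has integral at least $c\delta^{2\alpha-1}$. The denominator is at most $j$, and hence $\Lambda_j\ge cj^{-2\alpha}$.

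*Lower bound $j^{-\alpha d/(d-1)}$ for $d\ge2$.* Take the points $\theta^e=(1/2,\dots,1/2)+\delta e$, where $\delta=1/(4m)$ and $e$ runs over the nonnegative integer vectors with sum $m$. There are at least $cm^{d-1}$ of them. The cubes $\prod_i(\theta_i^e-\delta,\theta_i^e)$ are disjoint, and on the cube indexed by $e$ only $\kappa(\theta^e-\cdot)$ is nonzero. Restricting (2.2) to these cubes gives $\lambda\ge c\delta^{\alpha d}$. The bound for all $j$ follows by monotonicity.

*Upper bound.* Fix $\theta^1,\dots,\theta^j$ and put $F=\sum_i\kappa(\theta^i-\cdot)$. Consider the operator $\mathcal K:a\mapsto\sum_ia_i\kappa(\theta^i-\cdot)$ from $\mathbb R^j$ to $L^2(dx/F)$. We approximate it by an operator of rank less than $j$.

For scalars $0<x<\theta\le1$, let $2^{-l}$ be the largest length at which the left-open dyadic intervals containing $x$ and $\theta$ are neither equal nor adjacent. Their indices then differ by some $o\in\{2,3\}$. Doing this in each coordinate partitions $\{x<\theta\}$ into products $B\times B'$ of dyadic boxes. It splits $\mathcal K$ into corresponding pieces.

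Call $(l_1,\dots,l_d,o_1,\dots,o_d)$ the type of a piece, and let $v=\prod2^{-l_i}$ be the volume of $B$. Within a type, index the pieces by the position $e\in\prod\{1,\dots,2^{l_i}\}$ of $B$. The $B_e$ are disjoint, and so are the $B_e'$. Hence a sum of pieces of one type has norm equal to the largest of their norms.

Let $n_e$ be the number of the $\theta^i$ in $B'_e$, and ignore pieces with $n_e=0$. Put
$$W_e=\sum_{e'\ge e}n_{e'}\prod_i(1+e_i'-e_i)^{\alpha-1}\ \ge n_e .$$
On $B_e$ we have $F\ge v^{\alpha-1}W_e$, and on $B_e\times B'_e$ we have $\kappa\le Cv^{\alpha-1}$. The squared Hilbert–Schmidt norm of the piece is therefore at most $Cv^\alpha n_e/W_e$.

Fix $0<\varepsilon<1/2$ and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Call a piece heavy if $v^\alpha n_e/W_e>\varepsilon$. The other pieces sum to an operator of norm at most
$$C\sum_{\text{types}}\min(\varepsilon,v^\alpha)^{1/2}\le C\varepsilon^{1/2}\ell^d. \tag{5.3}$$

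Heavy pieces occur only when $v^\alpha>\varepsilon$, and so in at most $C\ell^d$ types. Within a type, split them into at most $1+\log_2j$ groups on which $n_e$ varies by a factor less than 2. Each group satisfies the hypothesis of Lemma 5.1 with $N=1/v$ and $K=v\varepsilon^{-1/\alpha}$.

If $d\ge2$, then $N\le\varepsilon^{-1/\alpha}$ shows that a group has size at most
$$C\varepsilon^{-1/(\alpha d)}N^{1-2/d}\le C\varepsilon^{-(d-1)/(\alpha d)}.$$
If $d=1$, its size is at most $C\min(K,N)\le C\varepsilon^{-1/(2\alpha)}$. In both cases the bound is $C\varepsilon^{-1/\beta}$.

On a heavy piece, write $\theta_i-x_i=o_i2^{-l_i}(1+y_i)$, where $|y_i|\le1/2$. Replace each $(1+y_i)^{\alpha-1}$ by the first $\ell$ terms of its binomial series. The new piece has rank at most $\ell^d$, and the relative error in its kernel is at most $C\varepsilon$. These replacements change $\mathcal K$ by at most $C\varepsilon\ell^d$ in norm.

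With (5.3), this shows that $\mathcal K$ is within $C\varepsilon^{1/2}\ell^d$ of an operator of rank at most $C\ell^{2d}(\log j)\,\varepsilon^{-1/\beta}$. For large $j$ choose $\varepsilon=\{C_1(\log j)^{2d+1}/j\}^\beta$, with $C_1$ so large that this rank is less than $j$. A unit vector $a$ in the null space of that operator satisfies $\|\mathcal Ka\|^2\le C\varepsilon\ell^{2d}$. This proves (5.2). □

For $d=1$ and integer $\alpha$, the exponent agrees with the known Hellinger rate for $\alpha$-monotone densities [Gao and Wellner (2009)]. In particular, for $U(0,\theta)$ with $\theta\in[1/2,1]$ the optimal regret is $n^{-2/3}$ up to logarithms.

For $\alpha=1$, Kim, Kur and Guntuboyina (2024) obtained the squared Hellinger rate $n^{-2/3}$, up to logarithms, in every dimension when the marginal density is bounded below. The slower rates of Theorem 5 for $d\ge3$ come from priors on an antichain, whose marginal densities are small near the edge of their support. When $\alpha=1$ and $d\to\infty$ the exponent decreases to $1/2$. So the exponent $1/2$ in (3.3), which is Nogami's, cannot be increased for the class of families considered there.
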